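# Fair Estimation versus Fair Pricing: A Short Proof of the Threshold Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns demand from data can enforce fairness either when fitting the model or when setting prices. For two groups with linear demand and a small amount of parity-wise fairness, Elmachtoub, Kim, and Tan (2026) show that one threshold decides which choice gives lower prices, and hence higher consumer surplus and social welfare. Their proof treats price and demand fairness separately and expands the optimal prices in the fairness level, to second order at the threshold. We give a short proof with no expansion. The marginal training loss of moving a group's price is exactly the marginal estimated profit forgone, times an explicit weight. Both choices therefore satisfy the same two linear equations, up to one coefficient, and comparing that coefficient with 1 settles every case. The argument also covers unknown market sizes and extends half of the theorem beyond small fairness levels.

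*Key words:* fairness; pricing; demand estimation

## 1. Introduction

Lenders, insurers, and retailers set prices with demand models fitted to customer data, and the results can differ across customer groups. A firm that wants to narrow a gap in price or in access has two places to act. It can constrain the estimator, so that profit-maximizing prices come out fair. It can also keep the usual estimator and constrain the prices. Elmachtoub, Kim, and Tan (2026), henceforth EKT, call these frameworks *Fair-Estimate-then-Optimize* (FEO) and *Estimate-then-Fair-Optimize* (EFO). Their main theorem (EKT, Proposition 2) says which of the two is better for consumers when little fairness is imposed.

EKT's proof runs once for price fairness and again for demand fairness. Each time it solves EFO in closed form, differentiates the optimality condition of FEO in the fairness level, and compares the slopes of the two price paths. At the threshold the slopes agree, and second derivatives are needed. We know of no other proof. This leaves two questions: *Why does one threshold govern both criteria? Can the prices be compared directly, at a fixed fairness level?*

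We answer both by viewing fairness as a required reduction in a gap, which the two groups must share. Our contributions are as follows.

1. We show that FEO and EFO share the reduction by the same rule with different weights (Lemma 1). This gives an exact identity for the difference between their prices (Proposition 1).
2. We read all four cases of EKT's theorem, ties included, from that identity (Proposition 2). The proof uses no result of EKT, and it does not need the optimal prices to be unique or differentiable in the fairness level.
3. We apply the same rule to larger fairness levels (Corollary 1), to unknown market sizes (Proposition 3), and to profit (Proposition 4).

### 1.1. Related Literature

**Fairness in pricing.** The two criteria are due to Cohen et al. (2022), who study constrained pricing with known demand. Xu et al. (2022) study caps on price differences and ratios. Following a constrained discriminating monopolist through its first-order condition is an older device (Schmalensee 1981, Aguirre et al. 2010), and Lemma 1 is a weighted instance of it.

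The model, the threshold, and the theorem are EKT's. Three steps of our proof also appear in theirs: using prices as the variables of FEO, showing that the constraint binds, and taking a first-order condition along it. What we add is the exact factorization of FEO's condition as a reweighted copy of EFO's, together with a normalization that merges the two criteria.

**Fairness in decision-making.** The mismatch between prediction loss and decision cost is the subject of decision-focused learning (Elmachtoub and Grigas 2022). Lawless and Zhou (2022) address it by reweighting the prediction loss. Our weights are not a design choice, since the model determines them. Wang and Chen (2026) train predictors for fairness in both stages, and Osei (2026) studies how prediction error affects a parity constraint. Both consider resource allocation rather than pricing.

## 2. Modeling Framework

We recall EKT's model, writing estimated slopes in absolute value.

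### 2.1. Demand Model

A product with unit cost $c\ge0$ is sold to groups $g\in\{0,1\}$. At price $p$, group $g$ has true demand $D_g(p)=\max(0,a_g+b_gp)$, where $a_g>0$ and $b_g<0$. Profit, consumer surplus, and social welfare are

$$
\mathcal R=\sum_g(p_g-c)D_g(p_g),\qquad \mathcal S=\sum_g\frac{D_g(p_g)^2}{2|b_g|},\qquad \mathcal W=\mathcal R+\mathcal S .
$$

### 2.2. Pricing Pipeline

**Estimation Stage.** The seller knows $a_g$ and has $n_g$ observations $(p^{(i)},d^{(i)})$ from group $g$. A candidate slope $-x\le 0$ has loss $\ell_g(x)=\frac1{n_g}\sum_i(a_g-xp^{(i)}-d^{(i)})^2$. Let $\beta_g$ minimize this loss, so that $\beta_g=-\hat b_g^{\mathrm{LS}}$ in EKT's notation, and let $s_g=\frac1{n_g}\sum_i (p^{(i)})^2$. We take $\beta_g,s_g>0$, as otherwise the prices and the threshold below are undefined. Then

$$
\ell_g(x)-\ell_g(\beta_g)=s_g(x-\beta_g)^2. \tag{1}
$$

**Optimization Stage.** Given $x$, the seller maximizes the estimated profit $(p-c)\max(0,a_g-xp)$ over $p\ge0$. If $x>0$ and $a_g>xc$, the unique maximizer is

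$$
p=\frac c2+\frac{a_g}{2x},\qquad\text{equivalently}\qquad x=\frac{a_g}{2p-c}. \tag{2}
$$

This is a bijection between such $x$ and the prices $p>c$. For other $x$ any pricing convention may be used. We write $p_g^{\mathrm{LS}}$ for the price at $x=\beta_g$.

**Assumption 1.** *We have $a_g>\beta_gc$ for both groups, and $p_0^{\mathrm{LS}}\ne p_1^{\mathrm{LS}}$.*

The first condition is EKT's Assumption 1. The second is their standing restriction to the case in which there is a gap to close. Their theorem is stated through the ratios

$$
\tau_a=\frac{a_0}{a_1},\qquad \tau_b=\frac{\beta_0}{\beta_1},\qquad \tau_p=\left(\frac{a_0^2s_1}{a_1^2s_0}\right)^{1/3},
$$

and we put $\sigma=(\tau_p-\tau_b)(\tau_a-\tau_b)$.

### 2.3. Fairness Criteria

At fairness level $\alpha\in[0,1]$, a gap between the groups may be at most $1-\alpha$ times its size at $p^{\mathrm{LS}}$. Price fairness applies this to the prices. Demand fairness applies it to the market shares $1-\beta_gp_g/a_g$, which, as in EKT's proof, are evaluated with the least squares slopes. Both feasible sets have the form

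$$
\mathcal F(\alpha)=\bigl\{(p_0,p_1):|k_1p_1-k_0p_0|\le(1-\alpha)|\Delta|\bigr\},\qquad \Delta=k_1p_1^{\mathrm{LS}}-k_0p_0^{\mathrm{LS}},
$$

with the constants in Table 1.

**Table 1.** The two parity-wise criteria

| Criterion | $k_g$ | $\Delta$ | $\Delta>0$ exactly when |
|---|---|---|---|
| Price | $1$ | $\frac12(a_1/\beta_1-a_0/\beta_0)$ | $\tau_a<\tau_b$ |
| Demand, with $c>0$ | $\beta_g/a_g$ | $\frac c2(\beta_1/a_1-\beta_0/a_0)$ | $\tau_a>\tau_b$ |

By Assumption 1, $\Delta\ne0$. Exchanging the groups negates $\Delta$ and inverts all three ratios, so it preserves the sign of $\sigma$. **From now on, for the criterion at hand, we label the groups so that $\Delta>0$.**

### 2.4. FEO vs. EFO

FEO chooses $(x_0,x_1)$ to minimize $\ell_0(x_0)+\ell_1(x_1)$, subject to the induced prices lying in $\mathcal F(\alpha)$. EFO keeps $x_g=\beta_g$ and maximizes total estimated profit over nonnegative prices in $\mathcal F(\alpha)$.

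The *cost* of a point is its excess loss (in FEO) or its forgone estimated profit (in EFO), relative to the unconstrained optimum. A point is *regular* if the model used for pricing predicts a positive profit from each group. The regular points correspond to the prices $p_g>c$ in FEO, and to the prices $c<p_g<a_g/\beta_g$ in EFO.

## 3. Theoretical Analysis

Fairness requires the gap to fall by $\alpha\Delta$. Lemma 1 shows how this reduction is divided between raising $p_0$ and lowering $p_1$. Define

$$
t(r)=\frac1{1+\gamma r}\quad(r>0),\qquad\text{where }\gamma=\frac{\beta_0k_1^2}{\beta_1k_0^2}.
$$

The function $t$ is strictly decreasing and takes values in $(0,1)$. Proofs are in Appendix A.

**Lemma 1.** *Let $\alpha\in(0,1]$. For each $g$, let $\phi_g$ be differentiable on an open interval $I_g\ni p_g^{\mathrm{LS}}$, with*

$$
\phi_g'(p)=2\,w_g(p)\,\beta_g\,(p-p_g^{\mathrm{LS}}),\qquad w_g(p)>0 .
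$$

*Suppose $(p_0,p_1)$ minimizes $\phi_0(p_0)+\phi_1(p_1)$ over $\mathcal F(\alpha)\cap(I_0\times I_1)$, and put $r=w_0(p_0)/w_1(p_1)$. Then*

$$
p_0=p_0^{\mathrm{LS}}+\frac{\alpha\Delta}{k_0}\,t(r),\qquad p_1=p_1^{\mathrm{LS}}-\frac{\alpha\Delta}{k_1}\bigl(1-t(r)\bigr). \tag{3}
$$

Thus a larger $r$ lowers *both* prices. EFO has $r=1$, so it remains only to compute $r$ for FEO.

**Proposition 1.** *Suppose Assumption 1 holds and $\alpha\in(0,1]$. Take regular optimal solutions of FEO and EFO, and let $\rho=x_0^{\mathrm{FEO}}/x_1^{\mathrm{FEO}}$. Then $\rho<\tau_b$, and for both groups*

$$
k_g\bigl(p_g^{\mathrm{FEO}}-p_g^{\mathrm{EFO}}\bigr)=\alpha\Delta\Bigl[t\bigl((\rho/\tau_p)^3\bigr)-t(1)\Bigr]. \tag{4}
$$

*In particular, $p_g^{\mathrm{FEO}}-p_g^{\mathrm{EFO}}$ has the sign of $\tau_p-\rho$.*

As $\alpha\to0$, the ratio $\rho$ approaches $\tau_b$, and it does so strictly from below. The limit gives EKT's threshold, and the direction of approach decides the tie.

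**Proposition 2** (EKT, Proposition 2). *Suppose Assumption 1 holds. There is $\xi>0$ such that, for every $\alpha\in(0,\xi)$, FEO and EFO have optimal solutions and any two such solutions compare as follows.*

1. *Under parity-wise price fairness:*
   - *(a) if $\sigma>0$, then $p_g^{\mathrm{FEO}}<p_g^{\mathrm{EFO}}$ for both groups;*
   - *(b) if $\sigma\le0$, then $p_g^{\mathrm{FEO}}>p_g^{\mathrm{EFO}}$ for both groups.*
2. *Under parity-wise demand fairness with $c>0$:*
   - *(a) if $\sigma\ge0$, then $p_g^{\mathrm{FEO}}>p_g^{\mathrm{EFO}}$ for both groups;*
   - *(b) if $\sigma<0$, then $p_g^{\mathrm{FEO}}<p_g^{\mathrm{EFO}}$ for both groups.*

*The framework with the lower prices has strictly larger $\mathcal S$ and $\mathcal W$, unless neither group has positive true demand at those prices. In that event $\mathcal S=\mathcal W=0$ under both frameworks.*

EKT leave the last exception implicit. It cannot be dropped, because the hypotheses allow true slopes so steep that nobody buys. It does not arise for small $\alpha$ if $D_g(p_g^{\mathrm{LS}})>0$ for at least one group.

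## 4. Extensions

Nothing in this section is needed for Proposition 2.

### 4.1. Larger Fairness Levels

Since (4) is exact, several comparisons hold beyond small $\alpha$. Part (ii) below extends EKT's Corollary 2.

**Corollary 1.** *In the setting of Proposition 1, the following hold.*

- *(i) In Cases 1(b) and 2(a), both prices are higher under FEO.*
- *(ii) Suppose $a_0=a_1$ and $s_0=s_1$. Under demand fairness, both prices are higher under FEO. Under price fairness, both are lower under FEO if $\alpha<1$, and the frameworks agree if $\alpha=1$.*

In Case 1(a) the ranking can reverse. Take $a_0=a_1=1$, $c=0$, $(\beta_0,\beta_1)=(2,1)$, and $(s_0,s_1)=(1,2)$. Then $\sigma>0$, so FEO has the lower prices for small $\alpha$. At $\alpha=1$, FEO fits the common slope $-4/3$ and charges $3/8$, while EFO charges $1/3$.

### 4.2. Unknown Market Sizes

Suppose now that both frameworks estimate the intercept as well as the slope. Let $(\hat a_g,-\beta_g)$ be the least squares fit, with $\beta_g>0$. Use $\hat a_g$ in place of $a_g$ in Assumption 1, in EFO, and in the definitions of $p_g^{\mathrm{LS}}$, $k_g$, and $\tau_a$. Let $M_g$ be the sample second-moment matrix of $(1,p^{(i)})^\top$ in group $g$, assumed invertible. Set

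$$
v_g=\tfrac12(\beta_g,\hat a_g)^\top,\qquad V_g=v_g^\top M_g^{-1}v_g,\qquad \tau_p=(V_0/V_1)^{1/3}.
$$

**Proposition 3** (EKT, Proposition 5). *With these definitions, the conclusions of Proposition 2 hold whenever $\sigma\neq0$.*

### 4.3. Profit

We return to known market sizes and define $\Gamma=\sum_g(a_g/k_g)(1+b_g/\beta_g)$.

**Proposition 4.** *Suppose Assumption 1 holds and $D_g(p_g^{\mathrm{LS}})>0$ for both groups. For small $\alpha>0$, the framework with the higher prices earns strictly more true profit if $\Gamma>0$, and strictly less if $\Gamma<0$.*

For price fairness this is the first part of EKT's Proposition 3. Their second part, whose proof concerns demand fairness, uses the same sum without the factors $1/k_g$. These factors are needed. For $a_0=a_1=1$, $c=0.1$, $(\beta_0,\beta_1)=(2,1)$, and $(b_0,b_1)=(-1.7,-1.1)$, their sum is $0.05$, whereas $\Gamma=-0.025$.

## 5. Conclusion

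FEO and EFO close the same gap and differ only in how they divide the adjustment between the groups. One ratio of weights determines the division, and EKT's threshold is the point at which this ratio tends to 1. The argument relies on having two prices and one linear constraint. With more groups or with customer features, the solutions need not lie on a common line, and comparing welfare will take more than ordering the prices.

## Appendix A. Proofs

### A.1. The Threshold Theorem

**Proof of Lemma 1.** Put $u_g=k_g(p_g-p_g^{\mathrm{LS}})$, so that the gap $k_1p_1-k_0p_0$ equals $\Delta-u_0+u_1$. If the gap were below $(1-\alpha)\Delta$, a short step toward $p^{\mathrm{LS}}$, where the gap is $\Delta$, would stay feasible. By the signs of the $\phi_g'$, it would also strictly lower the objective. Hence

$$
u_0-u_1=\alpha\Delta .
$$

Moving in either direction along $(1/k_0,1/k_1)$ leaves the gap unchanged, so $\phi_0'(p_0)/k_0+\phi_1'(p_1)/k_1=0$. That is,

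$$
\gamma r\,u_0+u_1=0 .
$$

Adding the two equations gives $u_0=\alpha\Delta\,t(r)$, and then $u_1=-\alpha\Delta(1-t(r))$. ∎

**Proof of Proposition 1.** We apply Lemma 1 to the cost of each framework, on its regular prices.

In EFO, the estimated profit $(p-c)(a_g-\beta_gp)$ is a parabola with vertex at $p_g^{\mathrm{LS}}$. So $\phi_g(p)=\beta_g(p-p_g^{\mathrm{LS}})^2$, which gives $w_g=1$ and $r=1$.

In FEO, (1) and (2) give $\phi_g(p)=s_g(x-\beta_g)^2$ with $x=a_g/(2p-c)$. Also by (2),

$$
x-\beta_g=-\frac{2x\beta_g}{a_g}\,(p-p_g^{\mathrm{LS}}),\qquad \frac{dx}{dp}=-\frac{2x^2}{a_g}.
$$

Therefore

$$
\phi_g'(p)=2s_g(x-\beta_g)\frac{dx}{dp}=2\cdot\frac{4s_gx^3}{a_g^2}\cdot\beta_g\,(p-p_g^{\mathrm{LS}}).
$$

So $w_g=4s_gx^3/a_g^2$ and $r=(\rho/\tau_p)^3$. Subtracting the two instances of (3) gives (4).

Finally, (3) shows that $p_0^{\mathrm{FEO}}>p_0^{\mathrm{LS}}$ and $p_1^{\mathrm{FEO}}<p_1^{\mathrm{LS}}$. By (2), $x_0^{\mathrm{FEO}}<\beta_0$ and $x_1^{\mathrm{FEO}}>\beta_1$, so $\rho<\tau_b$. ∎

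**Proof of Proposition 2.**

*Regularity.* In either framework, for small $\eta>0$, the points of cost at most $\eta$ form a closed ellipse of regular points centered at the least squares solution. For FEO this follows from (1) and Assumption 1. For EFO, a cost below each group's maximal estimated profit forces both profits to be positive, and the cost is then $\sum_g\beta_g(p_g-p_g^{\mathrm{LS}})^2$.

The price vector $(p_0^{\mathrm{LS}}+\alpha\Delta/k_0,\;p_1^{\mathrm{LS}})$ is feasible, and its cost tends to $0$ with $\alpha$. For small $\alpha$, each problem may therefore be restricted to such an ellipse, on which cost and prices are continuous and which shrinks to its center as $\alpha\to0$. So optimal solutions exist, all of them are regular, and $\rho\to\tau_b$ uniformly over them.

*Prices.* We use Proposition 1. If $\tau_p\ge\tau_b$, then $\tau_p>\rho$, so both prices are higher under FEO. If $\tau_p<\tau_b$, then $\tau_p<\rho$ for small $\alpha$, so both are lower under FEO. By Table 1, the condition $\tau_p<\tau_b$ means $\sigma>0$ under price fairness and $\sigma<0$ under demand fairness. This gives all four cases.

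*Surplus and welfare.* Regular prices exceed $c$. For $c<p<a_g/|b_g|$, the contributions of group $g$ to $\mathcal S$ and $\mathcal W$ have derivatives $-D_g(p)<0$ and $b_g(p-c)<0$. Both contributions are continuous and vanish for $p\ge a_g/|b_g|$. Lowering both prices thus strictly raises $\mathcal S$ and $\mathcal W$ if some group buys at the lower prices. Otherwise both measures are zero at both price vectors. ∎

### A.2. Extensions

**Proof of Corollary 1.** Cases 1(b) and 2(a) are those with $\tau_p\ge\tau_b>\rho$, which proves (i). In (ii) we have $\tau_p=\tau_a=1$ and $\sigma>0$, so demand fairness falls under (i). Under price fairness, the FEO prices satisfy $\rho=(2p_1-c)/(2p_0-c)$ by (2), and $p_1-p_0=(1-\alpha)\Delta$ by (3). Hence $\rho\ge1=\tau_p$, with equality exactly when $\alpha=1$. Now apply (4). ∎

**Proof of Proposition 3.** Only the weight of FEO changes. Fix a group and drop its index. An intercept and slope $\theta$ have cost $(\theta-\theta^{\mathrm{LS}})^\top M(\theta-\theta^{\mathrm{LS}})$, where $\theta^{\mathrm{LS}}=(\hat a,-\beta)^\top$. A regular $\theta$ induces the price $p$ exactly when $y^\top\theta=0$, where $y=(1,2p-c)^\top$.

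Since $y^\top\theta^{\mathrm{LS}}=-2\beta(p-p^{\mathrm{LS}})$, projecting $\theta^{\mathrm{LS}}$ onto this line in the $M$-norm has cost

$$
\phi(p)=\frac{(y^\top\theta^{\mathrm{LS}})^2}{y^\top M^{-1}y}=\beta(p-p^{\mathrm{LS}})^2h(p),\qquad h(p)=\frac{4\beta}{y^\top M^{-1}y}.
$$

The projection is continuous in $p$, so it is regular for $p$ near $p^{\mathrm{LS}}$. There $\phi$ is the least cost of inducing $p$, and its weight is $w(p)=h(p)+\tfrac12(p-p^{\mathrm{LS}})h'(p)$. At $p^{\mathrm{LS}}$ we have $y=2v/\beta$, so $w(p^{\mathrm{LS}})=\beta^3/V>0$. By continuity, $w>0$ on an open interval around $p^{\mathrm{LS}}$.

Each $M_g$ is positive definite, so the regularity step of Proposition 2 applies, with ellipsoids in place of ellipses. For small $\alpha$, Lemma 1 therefore applies to FEO, with

$$
r\;\longrightarrow\;\frac{\beta_0^3/V_0}{\beta_1^3/V_1}=\left(\frac{\tau_b}{\tau_p}\right)^3\ne1\qquad\text{as }\alpha\to0 .
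$$

EFO still has $r=1$. By (3), both differences $p_g^{\mathrm{FEO}}-p_g^{\mathrm{EFO}}$ have the sign of $\tau_p-\tau_b$ for small $\alpha$. The four cases and the welfare comparison follow as in Proposition 2. ∎

**Proof of Proposition 4.** Let $\delta$ be the common value in (4), which is nonzero for small $\alpha$ by Proposition 2. Both price vectors tend to $p^{\mathrm{LS}}$, so both true demands are positive for small $\alpha$. Then

$$
\mathcal R^{\mathrm{FEO}}-\mathcal R^{\mathrm{EFO}}=\delta\sum_g\frac{a_g+b_g\bigl(p_g^{\mathrm{FEO}}+p_g^{\mathrm{EFO}}-c\bigr)}{k_g}.
$$

The sum tends to $\Gamma$, because $2p_g^{\mathrm{LS}}-c=a_g/\beta_g$. ∎
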